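\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\m}{\mathcal{M}}
\newcommand{\ar}{\mathcal{A}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Statistically Model Checking Markov Decision Processes with Polynomial Instance Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical model checkers for Markov decision processes (MDPs) typically pay either for the number of states or exponentially for the time horizon, even when little of the model matters to the specification. We study, for each individual MDP, how many samples are needed to confirm that a PCTL path formula holds with probability at least $p$ under every policy. The answer is governed by one number $W(p)$, the least expected size of a pruned trajectory tree that establishes the bound. Every sound verifier needs $W(p)/4$ simulator calls on the unfolding of the MDP, even if it was designed for that MDP. Conversely, a single algorithm that is told nothing about the MDP needs $(W(p+\eps)/\eps)^{O(\log(1/\eps))}$ calls, for all $\eps$ at once. The bound involves no other parameter, and covers countable state spaces and unbounded time. For each fixed slack $\eps$, the algorithm is therefore within a polynomial of the best verifier for every bisimulation class of MDPs. We also show that no such guarantee is possible against verifiers tailored to one state graph, or for refuting specifications.
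\end{abstract}

\section{Introduction}\label{sec:intro}

Many requirements on probabilistic systems take one form in Probabilistic Computation Tree Logic (PCTL): however the nondeterministic choices are resolved, a run behaves well with probability at least $p$~\cite{baier}. Statistical model checking (SMC) tests such requirements by simulation~\cite{agha}. On Markov chains, the number of runs it needs is independent of the size of the model. On Markov decision processes (MDPs), the quantifier over policies removes this advantage.

One family of methods keeps confidence bounds for the state-action pairs~\cite{brazdil,ashok,wang,kueffner}, and its cost grows with the number of states. Wang, Roohi, West, Viswanathan and Dullerud~\cite{wang} sample optimistically, because only part of a model is relevant to a given specification. They observe that claims about all policies are the expensive ones, and that the savings depend on the structure of the MDP. They do not quantify this dependence.

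A second family avoids tables. Scheduler sampling~\cite{legay} can exhibit a policy, but cannot confirm a claim about all policies. Sparse sampling~\cite{kmn,lassaigne} can, at a cost exponential in the horizon, which is unavoidable in the worst case. Multilevel methods improve the dependence on the precision~\cite{beck,syed}. Adaptive planners have problem-dependent upper bounds~\cite{trailblazer,jonsson}, but these either count the successors of each random step or need gaps between action values. For optimal stopping, where the shape of the decision tree is given, Goldberg and Chen~\cite{goldberg} obtained a polynomial-time approximation scheme.

Without randomness, the question of what must be explored has a classical answer: under suitable conditions, A$^*$ search is optimal on every instance~\cite{dechter}. With randomness, the closest notions are cores~\cite{cores} and subtree certificates~\cite{zhang}. They count states or nodes, so they can be exponentially large for a Markov chain that records $T$ coin tosses, although such a chain is easy to check by sampling. To our knowledge, no quantity was known to describe the sampling cost of an arbitrary large MDP from both sides.

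In this work we give such a quantity. Following every action once from every state reached produces a random \emph{trajectory tree}~\cite{trees}. Let $W(\m,p)$ be the least expected size of this tree, over all ways of pruning it that still establish the specification when pruned runs count as failures. We prove two results.
\begin{itemize}
\item Every sound verifier needs $W(\m,p)/4$ simulator calls on the unfolding of $\m$, even if it is tailored to $\m$ (Theorem~\ref{thm:lower}).
\item One verifier, with error probability $\delta$, confirms the threshold $p$ on every $\m$ with
\[
\big(W(\m,p+\eps)/\eps\big)^{O(\log(1/\eps))}\log(1/\delta)
\]
calls, for every $\eps\in(0,1/2]$ (Theorem~\ref{thm:main}).
\end{itemize}
The second verifier is not given $W$, $\eps$, the pruning, the topology, or a lower bound on the transition probabilities. It follows that a family of systems, taken up to bisimilarity, can be verified with polynomially many samples at every fixed precision exactly when its values of $W$ are polynomial (Corollary~\ref{cor:main}).

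The difficulty is that comparing two actions requires nested simulation. Doing so at every step multiplies the cost by the horizon at each level of nesting. We replace the minimum in the Bellman equation by a smooth lower bound whose derivative can be sampled exactly. The sampler starts nested simulations only about as often as it halves its remaining budget.

Several ingredients come from elsewhere. Smoothing for planning is used in~\cite{smooth}, and our rule is the noisy OR of~\cite{pearl}. The budget counter is adapted from the Prover--Delayer game~\cite{pudlak}. The sampler uses the Fleming--Viot representation of a conditioned process~\cite{burdzy}, expanded recursively as in~\cite{wild}. Precision is increased by reward shaping~\cite{ng} and repeated halving of the error, as in~\cite{sidford}.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} proves both bounds. Section~\ref{sec:cases} gives examples and shows that two restrictions in our benchmark are necessary. Section~\ref{sec:conclusion} concludes.

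\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We write $z_+=\max\{z,0\}$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Markov Decision Process}

\begin{definition}
A labeled MDP $\m$ consists of a countable set of states, an initial state $s_0$, a finite nonempty ordered set $A(s)$ of actions for each state $s$, transition probabilities $\mathbf{T}(s,a,s')$, and a set of atomic propositions labeling each state.
\end{definition}

A \emph{path} is a finite sequence $u=s_0a_0s_1\cdots s_n$ with
\[
\mathbf{T}(u)=\prod_{i<n}\mathbf{T}(s_i,a_i,s_{i+1})>0 .
\]
We put $A(u)=A(s_n)$. A \emph{policy} $\Pi$ assigns an action in $A(u)$ to each path $u$, and induces a law $\pr_\Pi$ on infinite runs. The \emph{unfolding} of $\m$ is the MDP whose states are the paths of $\m$, with the inherited actions, transitions and labels. It is probabilistically bisimilar to $\m$~\cite{larsen}.

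\subsection{Probabilistic Computation Tree Logic}

We consider non-nested specifications $\mathbf{P}^{\min}_{\ge p}(\psi)$ with $0<p\le1$. Such a specification holds when
\[
v(\m):=\inf_\Pi\pr_\Pi(\psi)\ge p .
\]
This includes $\mathbf{P}^{\max}_{\le 1-p}(\neg\psi)$. In PCTL, $\psi$ is a next, until or release formula, with a finite or infinite time bound. Our proofs allow any measurable set $\psi$ of infinite label sequences, and hence any LTL formula.

A path is \emph{good} if every infinite extension of its label sequence satisfies $\psi$~\cite{kupferman}. For example, a path is good for $\mathsf{a}_1\mathbf{U}_T\mathsf{a}_2$ once $\mathsf{a}_2$ has occurred within $T$ steps, with $\mathsf{a}_1$ holding before. Recognizing good paths takes no samples. We assume that the path $s_0$ is not good, since otherwise there is nothing to check.

\subsection{Verifiers}

A \emph{simulator call} takes a state $s$ and an action $a\in A(s)$. It returns a fresh sample from $\mathbf{T}(s,a,\cdot)$, with its label and actions.

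\begin{definition}
A \emph{verifier} is a randomized algorithm that is given $s_0$, may call the simulator at any state it has received, and may return \emph{true}. It is \emph{$\delta$-sound for $p$} if, on every MDP with $v(\m)<p$, it returns true with probability at most $\delta$. Its \emph{cost} on $\m$ is the least $N$ such that it returns true within $N$ calls with probability at least $3/4$, or $\infty$ if there is no such $N$.
\end{definition}

\begin{definition}
$\opt(\m,p)$ is the least cost, on the unfolding of $\m$, of a verifier that is $1/4$-sound for $p$.
\end{definition}

The competing verifier may be chosen with full knowledge of $\m$, and only has to remain sound on other MDPs. Any verifier that handles all MDPs bisimilar to $\m$ has cost at least $\opt(\m,p)$ on one of them. Our goal is one verifier whose cost is close to $\opt$ for every $\m$.

\section{Non-Nested PCTL Specifications}\label{sec:main}

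We first define $W$ and prove the lower bound. We then reduce the problem to binary trees and solve it at constant precision, at arbitrary precision, and finally with no parameters given.

\subsection{Certificates}

\begin{definition}
A \emph{certificate} is a prefix-closed set $C$ of paths that are not good. Its \emph{value} and \emph{weight} are
\begin{align*}
\val(C)&=\inf_\Pi\pr_\Pi(\text{the run leaves $C$ at a good path}),\\
\wt(C)&=\sum_{u\in C}\mathbf{T}(u)\,|A(u)| .
\end{align*}
Let $W(\m,p)=\inf\{\wt(C):\val(C)\ge p\}$, with $\inf\emptyset=\infty$.
\end{definition}

The weight is the expected number of calls made when every action is sampled once at every path of $C$ that is reached. We have $W(\m,p)\ge1$, and unfolding does not change $W$.

Call an MDP \emph{tree-like} if distinct paths that are not good end in distinct states. Unfoldings are tree-like.

\begin{theorem}\label{thm:lower}
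Let $\m$ be tree-like. If a verifier that is $1/4$-sound for $p$ returns true on $\m$ within $N$ calls with probability greater than $1/2$, then $W(\m,p)\le4N$. In particular, $\opt(\m,p)\ge W(\m,p)/4$ for every MDP.
\end{theorem}

\begin{proof}
For a path $u$ that is not good, let $n(u,a)$ be the expected number of calls, among the first $N$, at the last state of $u$ with action $a$. These numbers sum to at most $N$. Let $C$ consist of the paths $u$ that are not good and satisfy $n(u',a)\ge\mathbf{T}(u')/4$ for every prefix $u'$ of $u$, including $u$, and every $a\in A(u')$. Then $C$ is a certificate and $\wt(C)\le4N$.

Suppose that some policy $\Pi$ leaves $C$ at a good path with probability less than $p$. Its expected time in $C$ is at most $\wt(C)$, so it leaves $C$ almost surely. Let $Z$ be the set of paths that are not good and at which it can leave $C$. Then $\sum_{u\in Z}\mathbf{T}(u)\le1$, and each $u\in Z$ has an action $a_u$ with $n(u,a_u)<\mathbf{T}(u)/4$.

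Form $\m'$ by redirecting each pair $(u,a_u)$ to a new deterministic chain whose labels complete $u$ to a violation of $\psi$. Following $\Pi$ and then playing $a_u$ shows that $v(\m')<p$. The executions of the verifier on $\m$ and $\m'$ can be coupled to agree until it calls a redirected pair. This happens within $N$ calls with probability at most $\sum_{u\in Z}n(u,a_u)\le1/4$. So it returns true on $\m'$ with probability greater than $1/4$, a contradiction. Hence $\val(C)\ge p$.
\end{proof}

\begin{remark}
The same proof allows calls at arbitrary states, as in~\cite{wang}, if the new chains are included in $\m$ from the start as unreachable states.
\end{remark}

\subsection{Reduction to Binary Trees}

An \emph{arena} is a countable tree of finite depth with root $x_0$. Each leaf $x$ has a payoff $g(x)\in\{0,1\}$. Each inner node $x$ has two distributions $P_0(x,\cdot)$ and $P_1(x,\cdot)$ on its children, and a \emph{call} draws from one of them. We write $P_af(x)=\sum_{x'}P_a(x,x')f(x')$ and let $|x|$ be the depth of $x$. The least expected payoff from $x_0$, over all ways of choosing $a\in\{0,1\}$ at the inner nodes, is $\val(\ar)$.

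\begin{definition}
A function $\varphi$ from nodes to $[0,1]$ is a \emph{subsolution} if $\varphi\le g$ on leaves and $\varphi(x)\le P_a\varphi(x)$ for all inner $x$ and both $a$. It is \emph{$B$-bounded} if there is a function $w$ from nodes to $[1,\infty)$ such that
\begin{equation}\label{eq:w}
P_0w(x)+P_1w(x)\le w(x)\le B
\end{equation}
at every inner node with $\varphi(x)>0$.
\end{definition}

For an integer $B\ge2$, define the arena $\ar(\m,B)$ as follows. Its inner nodes are pairs $(u,j)$, where $u$ is not good and $1\le j\le|A(u)|$, and its root is $(s_0,1)$.
\begin{itemize}
\item Choice $0$ plays the $j$-th action and extends $u$ to $u'$. It leads to a leaf of payoff $1$ if $u'$ is good, and to $(u',1)$ otherwise.
\item Choice $1$ leads to $(u,j+1)$, or to a leaf of payoff $1$ if $j=|A(u)|$.
\end{itemize}
Finally, the inner nodes at depth $B$ are turned into leaves of payoff $0$. A call to this arena takes at most one simulator call.

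\begin{lemma}\label{lem:arena}
We have $\val(\ar(\m,B))\le v(\m)$. For every certificate $C$ of finite weight, $\ar(\m,B)$ has a $B$-bounded subsolution with $\varphi(x_0)\ge\val(C)-(\wt(C)+1)/B$.
\end{lemma}

\begin{proof}
Any policy of $\m$ can be imitated in the arena, and then earns payoff $1$ only at a good path. This gives the first claim.

For the second, work in the tree before truncation and let $X=\{(u,j):u\in C\}$. Let $c(x)$ be the infimum, over all choices, of the probability of reaching a leaf from $x$ through nodes of $X$ only. Then $c(x_0)=\val(C)$, because declining every action earns payoff $1$ and cannot lower the infimum. Also $c\le P_ac$ on $X$, and $c=0$ on the other inner nodes.

Let $w(x)-1$ be the expected number of nodes of $X$ met when both choices are sampled once at $x$ and at every node so reached. Then $w(x_0)=\wt(C)+1$, $w=1$ outside $X$, and $w=P_0w+P_1w$ on $X$. In particular $w\ge P_aw+1$ on $X$. Put
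\[
\varphi(x)=\Big(c(x)-\frac{w(x)+|x|}{B}\Big)_+ .
\]
On $X$, the expression in parentheses is at most its own average under $P_a$, so $\varphi\le P_a\varphi$. The function $\varphi$ vanishes on the other inner nodes, at depth $B$, and wherever $w\ge B$. So it is a $B$-bounded subsolution of the truncated arena.
\end{proof}

\subsection{Constant Precision}

Fix $B\ge2$ and any arena of depth at most $B$. We construct one subsolution that nearly dominates all the $B$-bounded ones.

Attach a counter $k\ge0$ to the current node. At an inner node with $k\ge1$ there are three \emph{moves}. Moves $0$ and $1$ make the corresponding choice and keep $k$. Move $2$ makes a uniformly random choice and lowers $k$ by one.

For real $t\ge0$, define $F_t(x,k)$ from the leaves upward. At a leaf, $F_t(x,k)=t\,g(x)$. At an inner node, $F_t(x,0)=0$. For $k\ge1$, put
\begin{align*}
G^a_t&=P_aF_t(\cdot,k)(x),\qquad a=0,1,\\
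G^2_t&=\tfrac12(P_0+P_1)F_t(\cdot,k-1)(x),
\end{align*}
and define $F_t(x,k)$ by
\begin{equation}\label{eq:or}
1-e^{-F_t(x,k)}=\prod_{i=0}^2\big(1-e^{-G^i_t}\big).
\end{equation}
When $x,k,t$ are understood, write $q=e^{-F_t(x,k)}$ and $q_i=e^{-G^i_t}$. If each move $i$ is independently \emph{alive} with probability $q_i$, then $q$ is the probability that some move is alive. Thus
\begin{equation}\label{eq:q}
\max_iq_i\le q\le\min\{1,\ q_0+q_1+q_2\}.
\end{equation}

\begin{lemma}\label{lem:F}
For $t>0$, the function $F_t(\cdot,k)/t$ is a subsolution. At inner nodes with $k\ge1$ we have $q_2\ge\min\{q_0,q_1\}$. If $\varphi$ is a $B$-bounded subsolution with $w$ as in \eqref{eq:w}, then
\begin{equation}\label{eq:complete}
F_t(x,k)\ge t\big(\varphi(x)-2^{-k}w(x)\big)-2\ln w(x).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:q}, $0\le F_t\le\min_iG^i_t$, which gives the first claim. The right side of \eqref{eq:or} is nondecreasing in each $G^i_t$. By induction from the leaves, $F_t(x,k)$ is therefore nondecreasing in $k$. So $G^2_t\le(G^0_t+G^1_t)/2$, which gives the second claim.

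We prove \eqref{eq:complete} by the same induction. It is clear at leaves. If $k=0$ or $\varphi(x)=0$, its right side is at most $0$. Otherwise let $w_a=P_aw(x)$ and $z=t(\varphi(x)-2^{-k}w(x))$. The induction hypothesis, Jensen's inequality and $w_0+w_1\le w(x)$ give
\[
G^a_t\ge z-2\ln w_a,\qquad G^2_t\ge z-\ln w_0-\ln w_1 .
\]
By \eqref{eq:q}, $q\le e^{-z}(w_0^2+w_1^2+w_0w_1)\le e^{-z}w(x)^2$.
\end{proof}

Next we differentiate in $t$. Let $\mu_t$ be the law of the set of alive moves, conditioned on being nonempty. Write $y_t(x,k)=\partial_tF_t(x,k)$ and $y^i_t=\partial_tG^i_t$. From \eqref{eq:or},
\begin{equation}\label{eq:y}
y_t(x,k)=\sum_{i=0}^2\mu_t(\{i\})\,y^i_t .
\end{equation}
By induction and dominated convergence, these derivatives exist, are continuous in $t$, and lie in $[0,1]$. Also $F_0=0$.

Equation \eqref{eq:y} describes a rollout: draw the alive set, follow its move if it has only one, and otherwise return $0$. To draw the set, we let $t$ grow from $0$ and remove move $i$ at rate $y^i_t$. When the last move is removed, the set is replaced by an independent copy. Algorithm~\ref{alg:coin} draws that copy \emph{first}. If the copy equals the current set, the removal would change nothing, and the nested simulation is skipped.

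\begin{algorithm}[!t]
\caption{Sampling a bit with mean $y_t(x,k)$}\label{alg:coin}
\begin{algorithmic}[1]
\Function{Coin}{$x,k,t$}
\State \textbf{if} $x$ is a leaf \textbf{then return} $g(x)$
\State \textbf{if} $k=0$ \textbf{then return} $0$
\State $I\gets\textsc{Alive}(x,k,t)$
\State \textbf{if} $I=\{i\}$ \textbf{then return} $\textsc{Move}(x,k,i,t)$
\State \Return $0$
\EndFunction
\Function{Move}{$x,k,i,t$}
\State Make move $i$ from $(x,k)$, reaching $(x',k')$
\State \Return $\textsc{Coin}(x',k',t)$
\EndFunction
\Function{Alive}{$x,k,t$}
\State $I\gets\{0,1,2\}$
\State Give each move a rate-$1$ Poisson clock on $[0,t]$
\For{each ring, in order, of a move $i$ at a time $r$}
\If{$i\in I$}
\State $I'\gets I\setminus\{i\}$
\State \textbf{if} $I'=\emptyset$ \textbf{then} $I'\gets\textsc{Alive}(x,k,r)$
\If{$I'\ne I$}
\State \textbf{if} $\textsc{Move}(x,k,i,r)=1$ \textbf{then} $I\gets I'$
\EndIf
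\EndIf
\EndFor
\State \Return $I$
\EndFunction
\end{algorithmic}
\end{algorithm}

Every invocation in Algorithm~\ref{alg:coin} uses fresh randomness.

\begin{lemma}\label{lem:exact}
The three functions terminate almost surely. The output of $\textsc{Alive}(x,k,t)$ has law $\mu_t$, and that of $\textsc{Coin}(x,k,t)$ has mean $y_t(x,k)$.
\end{lemma}

\begin{proof}
We use induction from the leaves. By the hypothesis, $\textsc{Move}(x,k,i,r)$ terminates and has mean $y^i_r$.

An invocation of \textsc{Alive} invokes itself only when the clock of its single remaining move rings, so at rate at most $1$. Consider the tree of these invocations at the fixed pair $(x,k)$, started with parameter $t$. The expected number of its members with parameter at least $r$ is at most
\begin{equation}\label{eq:yule}
\sum_{n\ge0}\frac{(t-r)^n}{n!}=e^{t-r}.
\end{equation}
Taking $r=0$ proves termination.

Let $\nu_t$ be the law of the output. During any invocation, the set $I$ at time $r$ has law $\nu_r$. Skipping \textsc{Move} when $I'=I$ does not affect this law. So $\nu_t$ satisfies, for nonempty $I$, the forward equation
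\begin{align*}
\partial_t\nu_t(I)={}&\sum_{i\notin I}y^i_t\,\nu_t(I\cup\{i\})-\sum_{i\in I}y^i_t\,\nu_t(I)\\
&+\nu_t(I)\sum_iy^i_t\,\nu_t(\{i\}).
\end{align*}
The unconditioned probabilities $\prod_{i\in I}q_i\prod_{i\notin I}(1-q_i)$ satisfy this equation without its last term. Dividing them by $q$ adds exactly that term, by \eqref{eq:y}. Hence $\mu_t$ is also a solution. Both solutions start at the point mass on $\{0,1,2\}$, and the right side is locally Lipschitz in $\nu_t$. Therefore $\nu_t=\mu_t$, and \eqref{eq:y} gives the mean of \textsc{Coin}.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $\Lambda(k,t)=B\,2^ke^{34t}$. The expected number of arena calls made by $\textsc{Coin}(x,k,t)$ is at most $B-|x|+\Lambda(k,t)$.
\end{lemma}

\begin{proof}
We again use induction from the leaves, and may assume that $x$ is inner and $k\ge1$. By the hypothesis, $\textsc{Move}(x,k,i,r)$ has expected cost at most $B-|x|+\Lambda(k,r)\le2\Lambda(k,r)$. For $i=2$, the bound improves to $B-|x|+\Lambda(k,r)/2$.

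Let $\rho_r=q_2/q$, evaluated at time $r$. This is the probability under $\mu_r$ that $2\in I$. Since $|\partial_r\ln\rho_r|=|y_r-y^2_r|\le1$, we have $\rho_r\le e^{t-r}\rho_t$ for $r\le t$. At time $r$, choose $a\in\{0,1\}$ with $q_a\ge q_{1-a}$. By Lemma~\ref{lem:F},
\[
\mu_r(I\ne\{a\})\le\frac{q_{1-a}+q_2}{q}\le2\rho_r .
\]
One invocation of \textsc{Alive} invokes \textsc{Move} directly at rate at most $3$ when $I\ne\{a\}$. When $I=\{a\}$, it does so at rate $\mu_r(I'\ne\{a\})$. Its expected rate at time $r$ is thus at most $8\rho_r$. By \eqref{eq:yule}, the expected total cost of $\textsc{Alive}(x,k,t)$ is at most
\begin{align*}
\int_0^te^{t-r}\,8\rho_r\,2\Lambda(k,r)\,dr
&\le16\rho_t\Lambda(k,t)\int_0^te^{-32(t-r)}dr\\
&\le\tfrac12\rho_t\Lambda(k,t).
\end{align*}
With probability $\rho_t$ the returned set contains move $2$, and then \textsc{Coin} either stops or makes move $2$. So the rest of \textsc{Coin} has expected cost at most $B-|x|+(1-\rho_t/2)\Lambda(k,t)$. Adding the two bounds completes the induction.
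\end{proof}

These lemmas combine as follows.

\begin{theorem}\label{thm:constant}
Every arena of depth at most $B$ has a subsolution $f$, equal to $g$ on the leaves, such that $f\ge\varphi-1/12$ for every $B$-bounded subsolution $\varphi$. For any node $x$, a bit with mean exactly $f(x)$ can be sampled with $B^{O(1)}$ calls in expectation.
\end{theorem}

\begin{proof}
Let $K=\lceil\log_2(24B)\rceil$, $\tau=48\ln B$ and $f=F_\tau(\cdot,K)/\tau$. This is a subsolution by Lemma~\ref{lem:F}. At an inner node with $\varphi(x)>0$ we have $w(x)\le B$, so \eqref{eq:complete} gives $f(x)\ge\varphi(x)-1/24-1/24$. At all other nodes $f\ge\varphi$. To sample, draw $t$ uniformly from $[0,\tau]$ and return $\textsc{Coin}(x,K,t)$. By Lemmas~\ref{lem:exact} and~\ref{lem:cost}, the mean is $f(x)$ and the expected cost is at most $2\Lambda(K,\tau)=B^{O(1)}$.
\end{proof}

\subsection{Arbitrary Precision}

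We now apply Theorem~\ref{thm:constant} repeatedly. Each round turns the Bellman residuals of the current estimate into the payoffs of a new arena, and halves the error.

\begin{theorem}\label{thm:precision}
Let $1\le J\le b$ be integers, $B=2^b$ and $\eta=2^{-J}$. In any arena $\ar$ of depth at most $B$, one can sample a variable $Y\in[0,4]$, with $2^{O(bJ)}$ calls in expectation, such that
\[
\varphi(x_0)-\eta\le\ex Y\le\val(\ar)+\eta
\]
for every $B$-bounded subsolution $\varphi$.
\end{theorem}

\begin{proof}
Put $\eta_j=2^{-j}$ and $\xi=\eta/(2JB)$. We construct functions $f_0,\dots,f_J\ge0$, all equal to $g$ on the leaves, with three properties:
\begin{enumerate}
\item[(a)] $f_j(x)\le P_af_j(x)+2j\xi$ for all inner $x$ and both $a$;
\item[(b)] $f_j\ge\varphi-\eta_j$ for every $B$-bounded subsolution $\varphi$;
\item[(c)] each $f_j(x)$ has an unbiased estimator in $[0,4]$ with expected cost at most $N_j$, where $N_j+1\le B^{O(j)}$.
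\end{enumerate}
Let $f_0=0$ on the inner nodes, so that $N_0=0$.

\emph{Construction.} Given $f_j$, let $\Delta(x,a)=P_af_j(x)-f_j(x)$. Drawing a child and using (c) twice gives an unbiased estimator of $\Delta$ in $[-4,4]$. The average $\hat\Delta$ of $\lceil16/\xi^2\rceil$ copies satisfies $\ex|\hat\Delta-\Delta|\le\xi$. Let $\clip$ be the projection onto $[0,\eta_j]$, and put
\[
\kappa(x,a)=\ex\,\frac{\clip(\hat\Delta)+\xi}{2\eta_j}.
\]
The fraction lies in $[0,1]$, so a coin of bias exactly $\kappa(x,a)$ can be tossed from one fresh copy of $\hat\Delta$. Since $\clip$ is $1$-Lipschitz,
\begin{equation}\label{eq:kappa}
\clip(\Delta)\le2\eta_j\kappa\le\clip(\Delta)+2\xi .
\end{equation}
Define an arena $\ar_j$ on the same tree, with all old leaves given payoff $0$. In it, choice $a$ at $x$ leads to a new leaf of payoff $1$ with probability $\kappa(x,a)$, and otherwise moves according to $P_a$. Let $f'$ be the subsolution that Theorem~\ref{thm:constant} gives for $\ar_j$. On the old nodes, set
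\[
f_{j+1}=f_j+2\eta_jf' .
\]
This equals $g$ on the old leaves. Below, $P_a$ always refers to $\ar$.

\emph{Property (a).} We have $f'(x)\le\kappa+P_af'(x)$. By \eqref{eq:kappa},
\begin{align*}
f_{j+1}(x)-P_af_{j+1}(x)&\le-\Delta+\Delta_++2\xi\\
&=(-\Delta)_++2\xi\le2(j+1)\xi .
\end{align*}

\emph{Property (b).} Let $d=(\varphi-f_j)_+$. It is at most $\eta_j$ and vanishes on the old leaves. Since $\varphi$ is a subsolution, $d(x)\le P_ad(x)+\Delta_+$. Together with $d(x)\le\eta_j$ and \eqref{eq:kappa}, this gives
\[
d(x)\le P_ad(x)+\clip(\Delta)\le P_ad(x)+2\eta_j\kappa .
\]
Let $\varphi'=d/(3\eta_j)$ on the old nodes and $\varphi'=1$ on the new leaves. As $P_a\varphi'\le1/3$,
\[
\varphi'(x)\le P_a\varphi'(x)+\tfrac23\kappa\le\kappa+(1-\kappa)P_a\varphi'(x).
\]
So $\varphi'$ is a subsolution of $\ar_j$.

It is also $B$-bounded. Extend $w$ by $1$ on the new leaves. The averages of $w$ in $\ar_j$ are $\kappa+(1-\kappa)P_aw\le P_aw$, and at an inner node $\varphi'>0$ implies $\varphi>0$. So \eqref{eq:w} still holds. Theorem~\ref{thm:constant} now gives $f'\ge\varphi'-1/12$, and hence
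\[
\varphi-f_{j+1}\le d-\tfrac23d+\tfrac16\eta_j\le\tfrac12\eta_j .
\]

\emph{Property (c).} Add $2\eta_j$ times a bit of mean $f'(x)$ to the estimator of $f_j(x)$. At inner nodes the result is at most $\sum_i2\eta_i\le4$, and at leaves it is $g(x)$. The bit takes $B^{O(1)}$ calls to $\ar_j$ in expectation. Conditionally on the past, each of these takes $O(\xi^{-2})(N_j+1)$ calls to $\ar$ in expectation. Since $\xi^{-1}=B^{O(1)}$, we obtain $N_{j+1}+1\le B^{O(1)}(N_j+1)$.

Finally, let $Y$ be the estimator of $f_J(x_0)$. Property (b) gives the lower bound. Summing (a) along the at most $B$ steps of an optimal play gives $f_J(x_0)\le\val(\ar)+2J\xi B=\val(\ar)+\eta$.
\end{proof}

\subsection{Unknown Weight and Time Horizon}

The parameter $B$ bounds both the weight of the certificates that are used and the time at which runs are truncated. Algorithm~\ref{alg:main} tries all values of $B$ and $\eta$, in order of their cost bounds.

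\begin{algorithm}[!t]
\caption{SMC of $\mathbf{P}^{\min}_{\ge p}(\psi)$}\label{alg:main}
\begin{algorithmic}[1]
\Require Simulator of $\m$, error bound $\delta\in(0,1/4]$.
\For{integers $1\le J\le b$, in increasing order of $bJ$}
\State $\eta\gets2^{-J}$ and $\delta'\gets\delta\,2^{-b-J}$
\State Draw $\lceil8\eta^{-2}\ln(1/\delta')\rceil$ independent copies of the variable $Y$ of Theorem~\ref{thm:precision} in $\ar(\m,2^b)$
\State \textbf{if} their average is at least $p+2\eta$ \textbf{then return} true
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\delta$-sound for $p$. For every MDP $\m$ and every $\eps\in(0,1/2]$ with $W=W(\m,p+\eps)<\infty$, it returns true with probability $1$, and its cost is at most
\[
(W/\eps)^{O(\log(1/\eps))}\log(1/\delta).
\]
\end{theorem}

\begin{proof}
By Hoeffding's inequality, the average in a round exceeds $\ex Y$ by $\eta$ or more with probability at most $\delta'$. The same holds for deviations below $\ex Y$.

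If $v(\m)<p$, then $\ex Y<p+\eta$ by Lemma~\ref{lem:arena} and Theorem~\ref{thm:precision}. So each round returns true with probability at most $\delta'$, and these numbers sum to at most $\delta$.

Now take a certificate of value at least $p+\eps$ and weight at most $W+1$. Let $J=\lceil\log_2(5/\eps)\rceil$ and $b=J+\lceil\log_2(W+2)\rceil$. Then $5\eta\le\eps$ and $(W+2)/2^b\le\eta$. Lemma~\ref{lem:arena} and Theorem~\ref{thm:precision} give
\[
\ex Y\ge p+\eps-2\eta\ge p+3\eta .
\]
So this round, if reached, returns true with probability at least $7/8$. The same holds for every larger $b$, which proves termination.

There are at most $(bJ)^2$ rounds up to this one, and their total expected number of calls is $2^{O(bJ)}\log(1/\delta)$. By Markov's inequality, eight times this bound is exceeded with probability at most $1/8$. The claim follows from $b=O(\log(W/\eps))$ and $J=O(\log(1/\eps))$.
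\end{proof}

\begin{corollary}\label{cor:main}
For every MDP $\m$ and every $0<\eps\le\min\{1/2,1-p\}$, the cost of Algorithm~\ref{alg:main} is at most
\[
\big(\opt(\m,p+\eps)/\eps\big)^{O(\log(1/\eps))}\log(1/\delta).
\]
Moreover, for a sequence of MDPs $\m_n$ with formulas $\psi_n$, the following are equivalent, each being required for every constant $p'\in(0,p)$.
\begin{enumerate}
\item[(i)] For each $n$, some verifier that is $1/4$-sound for $p'$ has cost $\mathrm{poly}(n)$ on all MDPs bisimilar to $\m_n$.
\item[(ii)] $W(\m_n,p')\le\mathrm{poly}(n)$.
\item[(iii)] Algorithm~\ref{alg:main}, with threshold $p'$ and $\delta=1/4$, has cost $\mathrm{poly}(n)$ on $\m_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bound combines Theorems~\ref{thm:lower} and~\ref{thm:main}. Theorem~\ref{thm:lower} shows that (i) implies (ii). Theorem~\ref{thm:main}, with $\eps=(p-p')/2$, shows that (ii) implies (iii). Algorithm~\ref{alg:main} inspects only labels and available actions, so its execution has the same law on bisimilar MDPs. Hence (iii) implies (i).
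\end{proof}

\begin{remark}
Suppose that the action sets have bounded size, and that $\psi$ is time-bounded or an unbounded until formula. Then $W(\m,p)<\infty$ for all $p<v(\m)$. Indeed, the paths shorter than $T$ that are not good form a certificate of finite weight. Its value tends to $v(\m)$, by the convergence of value iteration for finite action sets. So Algorithm~\ref{alg:main} terminates whenever $v(\m)>p$. For unbounded release, $W$ can be infinite although $v(\m)>p$. Theorem~\ref{thm:lower} then shows that no sound verifier has finite cost on the unfolding. The treatment of release in~\cite{wang} assumes that the topology is known.
\end{remark}

\section{Case Studies}\label{sec:cases}

The studies in this section are analytical. We have run no experiments.

\subsection{Small Certificates}

Suppose that $\psi$ has time bound $T$ and that each state has at most $A$ actions. Suppose also that the model allows at most $k$ departures from a default action, as with a bounded number of faults or preemptions. There are at most $(AT)^k$ action sequences of each length below $T$. Hence $W(\m,p)\le(AT)^{k+1}$ for all $p\le v(\m)$, whatever the number of states and random outcomes. Since this bound is known in advance, Lemma~\ref{lem:arena} and Theorem~\ref{thm:precision} also estimate $v(\m)$ from both sides.

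The full trajectory tree need not be small. Suppose that each state on a main route has two actions. One continues along the route, which reaches the goal after $T$ steps. The other reaches the goal at once with probability at least $p$, and otherwise enters an arbitrary MDP. Which action is which may vary with the state. The paths along the route show that $W(\m,p)\le2T$ for reaching the goal. Algorithm~\ref{alg:main} benefits from such pruning without being told where it occurs.

\subsection{Verifiers Tailored to a State Graph}

On a small MDP with many merging paths, a tabular method can be exponentially cheaper than $W$. It can be run in parallel with Algorithm~\ref{alg:main}. One might hope to compete in this way with all verifiers on $\m$ itself, rather than on its unfolding. This is impossible.

\begin{proposition}\label{prop:graph}
For each $T\ge1$ there is a family of finite MDPs, all reaching a goal with probability $1$ under every policy, with two properties. Each member has a verifier of cost $\mathrm{poly}(T)$ that is $1/4$-sound for the threshold $1/2$. Every verifier that is $1/4$-sound for the threshold $1/4$ has cost at least $2^T/16$ on some member.
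\end{proposition}

\begin{proof}
Let $m=2T$ and $n=T(m+1)$. Round $i\le T$ starts in a state $(i,x)$ with $x\in\{0,1\}^m$, and the initial state is $(1,0^m)$. An action $a\in\{0,1\}$ leads to $(i,x,a,z)$, with $z$ the empty word. Each further step appends a fair bit to $z$. When $z$ reaches length $m$, the state becomes $(i+1,z)$. The states $(T+1,z)$ are absorbing goals. The family consists of all injective renamings of this MDP into a sufficiently large finite set of names.

\emph{A tailored verifier.} Fix a member $\m$ and put $\gamma=1/(16n^2)$. The verifier checks the initial state and makes $64n$ runs of length $n$ with uniformly random actions. At each state met, it tests whether the answers of the simulator have the law prescribed by $\m$. It returns true if all tests pass. Call a state \emph{faulty} if, for some action, the actual law is more than $\gamma$ from the prescribed one in total variation. Each prescribed law has at most two outcomes. So with $\mathrm{poly}(n)$ samples, all tests pass on $\m$ with probability at least $0.99$, and a faulty state fails its test with probability at least $0.99$.

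Let $\beta$ be the expected number of faulty states on such a run in $\m$. Under any policy, each state of $\m$ is at most twice as likely as under random actions. If $\beta\le1/8$, coupling the actual system with $\m$ shows that every policy reaches the goal with probability at least $1-2\beta-n\gamma\ge1/2$. Otherwise, an actual run meets a faulty state with probability at least $\beta/n-n\gamma\ge1/(16n)$. The verifier then returns true with probability at most $e^{-4}+0.01<1/4$. So it is sound.

\emph{A single verifier.} Suppose that a sound verifier has cost at most $N<2^T/16$ on every member. Run it on the unfolding, stopped at the goals and given random names. At each coin toss of this tree, assign the bits $0$ and $1$ to the two children at random, independently of the execution. This maps the tree onto the states above. Two distinct nodes that start a round, or are goals, have the same image with probability at most $2^{-m}$. Every other coincidence of images requires one of this kind among ancestors.

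Until two visited nodes have the same image, the execution can be coupled with one on a random member. So the verifier returns true on the tree within $N$ calls with probability at least $3/4-N^22^{-m}>1/2$. This holds for some fixed naming, and Theorem~\ref{thm:lower} gives $W(\m,1/4)\le4N$.

On the other hand, take any certificate of value at least $1/4$. Under each of the $2^T$ fixed action sequences, the run stays in it for $n-1$ steps with probability at least $1/4$. The paths so obtained are distinct for distinct sequences. Hence $W(\m,1/4)\ge2^T/4$, a contradiction.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:main} only confirms specifications, and there is no analogue of Corollary~\ref{cor:main} for refuting them. Take the deterministic binary tree of depth $T$ in which every leaf except $\sigma$ is a goal, and the claim that a goal is reached within $T$ steps with probability at least $1/2$. A tailored refuter follows $\sigma$ twice and returns false if both runs fail. It makes $2T$ calls and errs with probability at most $1/4$ on MDPs that satisfy the claim. Now suppose that one refuter with this error bound succeeds with probability $3/4$ within $N$ calls for every $\sigma$. On the tree whose leaves are all goals, it must try the transition into each leaf with probability at least $1/2$ within $N$ calls. So $N\ge2^{T-1}$.
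\end{remark}

\section{Conclusion}\label{sec:conclusion}

We showed that the least weight of a certificate determines, up to a polynomial and a fixed slack in the threshold, the number of samples needed to verify an MDP taken up to bisimilarity. A single algorithm achieves this on all MDPs, with no prior knowledge of the model or of a truncation time.

The result has two quantitative shortcomings. The degree of the polynomial grows as $\log(1/\eps)$, and we have not determined whether it can be made an absolute constant. Its constant factor is also large, so Algorithm~\ref{alg:main} is not practical as it stands.

\end{document}
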